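\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{\textbf{#1}}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\lip}{lip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Solution trajectories without strong regularity]{Existence and stability of continuous solution trajectories of generalized equations without strong regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

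\begin{abstract}
We study how a continuous solution trajectory of $p(t)\in f(x)+F(x)$ responds to a perturbation of the input signal $p$. Mehrabinezhad, Pini and Uderzo obtained a nearby continuous trajectory under strong metric regularity. We replace this assumption by a connectedness condition on the static problem, which is necessary and sufficient for a linear estimate to hold, at each time, around the given trajectory. The condition also determines the best constant. The result holds for every closed graph in Banach spaces and for signals depending on any finite number of parameters. For polyhedral $F$ the condition is a finite test. For the usual models of electronic circuits it shows that strong metric regularity is necessary.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the \emph{parametric generalized equation}
\begin{equation}\label{GE}
0\in f(x)-p(t)+F(x),
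\end{equation}
where $X$ and $Y$ are Banach spaces, $f:X\to Y$ and the input signal $p:[0,1]\to Y$ are continuous, and $F:X\rightrightarrows Y$ has closed graph. In circuit theory, $p$ collects the sources and $F$ the characteristics of components such as diodes \cite{ACM,MPU}. Given a continuous solution trajectory $z$ and a continuous signal $\tilde p$ close to $p$, one looks for a continuous trajectory $\tilde z$ for $\tilde p$ whose distance from $z$ is controlled linearly by the perturbation. Two routes to such a trajectory are available in the literature.

\begin{enumerate}
\item[1.] \textbf{Strong regularity.} Here $(f+F)^{-1}$ is assumed to be locally single-valued and Lipschitz, following Robinson \cite{Rob}. Uniformity of this property along trajectories was established in \cite{DKRV}. Mehrabinezhad, Pini and Uderzo \cite[Theorem 4.11]{MPU} proved in $\R^n$ that, if $f+F$ is strongly metrically regular at $z(t)$ for $p(t)$ for every $t$, then $\norm{\tilde p-p}_\infty<\epsilon<b/4$ yields a continuous $\tilde z$ with $\norm{\tilde z-z}_\infty<4a\epsilon/b$, where $a,b$ are the uniform radii of regularity. Cibulka, Preininger and Roubal \cite{CPR} proved uniformity theorems in Banach spaces, for strong and for plain metric regularity, and Roubal \cite{Rou} did so for strong subregularity. The relation between pointwise regularity and regularity in function spaces is studied in \cite{CDKV}. Uniform metric regularity alone does not provide a nearby \emph{continuous} trajectory (Subsection \ref{dynamic}).

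\item[2.] \textbf{Selection theorems.} Single-valuedness can be weakened to local convexity of the values of the inverse, as in Dontchev's extension \cite{Don} of the Bartle--Graves theorem. This route again produces a continuous local selection of the inverse. Michael's finite-dimensional theorem \cite{Mi2} needs only equi-locally connected values. That hypothesis, even combined with metric regularity, does not imply a linear estimate (Example \ref{gap}).
\end{enumerate}

Both routes give sufficient conditions. Our aim is to find the exact condition and the exact constant. We attach to the static problem a number $\reg_1(f+F;x|y)$, defined by comparing the path components of a ball in the graph with those of its central slice. The main result, Theorem \ref{main}, says that this number is the threshold for the estimate
\[
\norm{\tilde z(t)-z(t)}\le\kappa(t)\,\norm{\tilde p(t)-p(t)}\qquad\text{for all }t.
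\]
If $\kappa$ is continuous and $\kappa(t)>\reg_1(f+F;z(t)|p(t))$ for all $t$, the estimate can be achieved for $z$ and for all nearby trajectories, on every subinterval. If the opposite strict inequality holds at one time, it cannot. When the graph is uniformly locally connected, the maximum of these numbers is exactly the Lipschitz modulus of the signal-to-trajectory map in the supremum norm. The same statements hold for $t\in[0,1]^k$, with a modulus $\reg_k$ involving the homotopy groups of order less than $k$.

The theorem contains \cite[Theorem 4.11]{MPU} and the convex-valued case. It also applies to maps whose inverse has no continuous local selection at all (Example \ref{hopf}). For polyhedral $F$ we reduce its hypothesis to a finite test (Proposition \ref{poly}). For circuit models we obtain a converse to the theorem of \cite{MPU} (Theorem \ref{circuits}).

Several tools are borrowed. The balls we use come from Thibault's graph regularity, see \cite[Section 2.1]{Iof}. Construction over skeleta followed by successive approximation is Michael's method \cite{Mi2}; see also \cite{Gut}. Deriving lifting properties from homotopy conditions on fibres and their neighborhoods is a familiar idea in the theory of fibrations \cite{CD,Ung}. Acyclicity of localized solution sets is used in \cite{Rou2} for a different purpose, the perturbation of static openness. What is new here, to our knowledge, is the modulus $\reg_k$, the two-sided characterization with no loss in the constant, and its consequences.

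Section \ref{prelim} fixes the terminology. Section \ref{model} formulates the static condition and the stability property. Section \ref{tv} contains the results: a local lifting theorem (Subsection \ref{local}), ways to compute the modulus (Subsection \ref{compute}), and the main theorem with its applications (Subsection \ref{perturb}).

\section{Preliminaries}\label{prelim}

We write $\Phi:=f+F$ and $\Gamma:=\gph\Phi$. The set $\Gamma$ is closed, and $\bar w=(\bar x,\bar y)$ always denotes one of its points. Closed balls are written $\B_r(\cdot)$, and $X\times Y$ carries the maximum norm. For $\kappa>0$ we also use the norm
\[
|(x,y)|_\kappa:=\norm{x}+\kappa\norm{y}.
\]
The \emph{slice} of $E\subset X\times Y$ at $y$ is $E_y:=E\cap(X\times\{y\})$. Inequalities between functions are meant pointwise, and $\inf\emptyset=\infty$.

A map $S$ between normed spaces has the \emph{Aubin property} at $\bar y$ for $\bar x\in S(\bar y)$ with constant $\kappa$ if $d(x,S(y'))\le\kappa\norm{y'-y}$ whenever $y,y'$ are close to $\bar y$ and $x\in S(y)$ is close to $\bar x$. The infimum of such $\kappa$ is $\lip(S;\bar y|\bar x)$. \emph{Metric regularity} of $\Phi$ at $\bar x$ for $\bar y$ is equivalent to the Aubin property of $\Phi^{-1}$, and its modulus is $\reg(\Phi;\bar x|\bar y)=\lip(\Phi^{-1};\bar y|\bar x)$. If, in addition, $\Phi^{-1}$ has a single-valued localization around $\bar y$ for $\bar x$, then $\Phi$ is \emph{strongly metrically regular} (SMR). We refer to \cite{DR} for these notions.

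Fix an integer $k\ge1$ and let $T:=[0,1]^k$. The case of signals depending only on time is $k=1$. A \emph{box} is a product of $k$ compact intervals, possibly degenerate. A \emph{polyhedron} is the space of a locally finite simplicial complex. We use two standard facts: a relatively open subset of $T$ is a polyhedron of dimension at most $k$, and every open cover of a polyhedron is refined by the closed simplices of some triangulation.

Let $\Delta^j$ be the closed $j$-dimensional ball, with $\partial\Delta^0=\emptyset$. A space $A$ is \emph{$(k-1)$-connected} if it is nonempty and every continuous map $\partial\Delta^j\to A$, $1\le j\le k$, extends continuously to $\Delta^j$. We call an inclusion $A\subset E$ \emph{$k$-faithful} if every continuous $\phi:\Delta^j\to E$ with $\phi(\partial\Delta^j)\subset A$ satisfies the following:
\begin{enumerate}
\item[(F1)] if $0\le j<k$, then $\phi$ is homotopic in $E$, relative to $\partial\Delta^j$, to a map into $A$;
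\item[(F2)] if $j=k$, then some continuous map $\Delta^k\to A$ agrees with $\phi$ on $\partial\Delta^k$.
\end{enumerate}
For $k=1$ this says that each path component of $E$ contains exactly one path component of $A$. In general it says that the inclusion is bijective on $\pi_0,\dots,\pi_{k-1}$, but only (F1) and (F2) will be used. The inclusion $\emptyset\subset\emptyset$ is $k$-faithful. If $E$ is contractible, then $A\subset E$ is $k$-faithful exactly when $A$ is $(k-1)$-connected.

Finally, $\Gamma$ is \emph{uniformly locally $(k-1)$-connected} ($\mathrm{ULC}^{k-1}$) \emph{around} $\bar w$ if there is $b>0$ with the following property. For each $\epsilon>0$ there is $\beta>0$ such that every continuous map $\partial\Delta^j\to\Gamma\cap\B_{2b}(\bar w)$, $1\le j\le k$, whose image has diameter at most $\beta$, extends to a continuous map $\Delta^j\to\Gamma$ whose image has diameter at most $\epsilon$. In finite dimensions, $\mathrm{ULC}^0$ around $\bar w$ holds as soon as $\Gamma$ is locally connected near $\bar w$. Indeed, a locally compact, locally connected metric space is locally path connected, and compactness gives the uniformity.

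\section{Modelling}\label{model}

\subsection{Static case.}
With a constant source $y$, the solutions of \eqref{GE} form the slice $\Gamma_y$. For $c=(x,y)\in X\times Y$, not necessarily in $\Gamma$, and $r>0$, put
\[
D_\kappa(c,r):=\{w\in\Gamma\mid |w-c|_\kappa<r\}.
\]
The central slice $D_\kappa(c,r)_y$ consists of the solutions for $y$ at distance less than $r$ from $x$. Metric regularity amounts to asking that, for small balls near $\bar w$, this slice be nonempty whenever the ball is. We ask it also to reproduce the connectivity of the ball.

\textbf{Regularity Formulation.} We define $\reg_k(\Phi;\bar x|\bar y)$ as the infimum of all $\kappa>0$ for which there is $a>0$ such that
\begin{equation}\label{regk}
D_\kappa(c,r)_y\subset D_\kappa(c,r)\ \text{ is $k$-faithful whenever }\ c=(x,y),\ |c-\bar w|_\kappa<a,\ 0<r<a.
\end{equation}
This number depends only on the part of $\Gamma$ near $\bar w$.

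\subsection{Dynamic case.}\label{dynamic}
A simple example shows why path components matter. Let $\Phi(x)=\{x,-x\}$ on $\R$, which is metrically regular everywhere with constant $1$. The function $z(t)=t-\frac12$ is a trajectory for $p(t)=|t-\frac12|$. For $\tilde p=p+\epsilon$ with $\epsilon>0$, the only continuous trajectories are $\pm\tilde p$. Both are at distance greater than $1$ from $z$. Here the balls of $\Gamma$ containing the origin are connected, but their slices need not be.

A \emph{solution pair} on a box $J$ is a continuous map $(u,v):J\to\Gamma$; thus $u$ is a trajectory for the signal $v$. The \emph{trajectory map} $\cS:C(T,Y)\rightrightarrows C(T,X)$ is
\[
\cS(q):=\{u\in C(T,X)\mid q(t)\in\Phi(u(t))\text{ for all }t\in T\},
\]
where both spaces carry the supremum norm.

\textbf{Stability Formulation.} Let $z\in\cS(p)$ and let $\kappa:T\to(0,\infty)$ be continuous. We call $(z,p)$ \emph{stable with gain $\kappa(\cdot)$} if there is $\delta>0$ with the following property. For every box $J\subset T$, every solution pair $(u,v)$ on $J$ and every continuous $q:J\to Y$ such that $\norm{u-z},\norm{v-p},\norm{q-p}\le\delta$ on $J$, there is a solution pair $(\tilde u,q)$ on $J$ with
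\[
\norm{\tilde u(t)-u(t)}\le\kappa(t)\,\norm{q(t)-v(t)}\qquad\text{for all }t\in J.
\]
In particular, the trajectory is unchanged wherever the signal is unchanged.

We also need a local version. We say that $\Phi$ has \emph{property $L_k(\kappa)$ at $\bar w$}, with radius $\delta>0$, if for every box $J$, every solution pair $(u,v):J\to\Gamma\cap\B_\delta(\bar w)$ and every continuous $q:J\to\B_\delta(\bar y)$ there is a solution pair $(\tilde u,q)$ on $J$ with
\begin{equation}\label{L}
\norm{\tilde u(t)-u(t)}\le\kappa\,\norm{q(t)-v(t)}\qquad\text{for all }t\in J.
\end{equation}
It suffices to check this on one nondegenerate box, since every box is homeomorphic to a retract of it. For the same reason, the property then holds with $J$ replaced by $\Delta^j$, $j\le k$.

\section{Time-varying case}\label{tv}

\subsection{Local Lifting of Input Signals}\label{local}
In this subsection we show that $\reg_k$ is the best constant in \eqref{L}. The main construction is the following lemma. The case $C=1$ gives the sharp constant, and the case $C>1$ will be needed for polyhedral maps.

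\begin{lem}[\textbf{Controlled Deformation}]\label{deform}
Let $\kappa,a>0$ and $C\ge1$. Suppose that for every $c=(x,y)$ with $|c-\bar w|_\kappa<a$ and every $r\in(0,a)$ there is a set $E$ such that
\[
D_\kappa(c,r)\subset E\subset D_\kappa(c,Cr)\quad\text{and}\quad E_y\subset E\text{ is $k$-faithful}.
\]
Then $\Phi$ has property $L_k(\kappa')$ at $\bar w$ for every $\kappa'>C^{k+1}\kappa$.
\end{lem}

\begin{proof}
Write $|\cdot|$ for $|\cdot|_\kappa$. A \emph{datum} $(P,\gamma,q)$ consists of a polyhedron $P$ and continuous maps $\gamma=(u,v):P\to\Gamma$ and $q:P\to Y$. We associate with it the functions
\[
c:=(u,q),\qquad e:=|\gamma-c|=\kappa\norm{v-q}.
\]
The datum has \emph{size $\delta$} if $|\gamma-\bar w|\le\delta$ and $|c-\bar w|\le\delta$; in that case $e\le2\delta$. A \emph{tolerance} is a continuous function $\eta:P\to(0,\infty)$. We prove the following statement by induction on $j\le k$.

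\begin{enumerate}
\item[$(A_j)$] There is $\delta_j>0$ such that, for every datum of size $\delta_j$ with $\dim P\le j$ and every tolerance $\eta$, there is a continuous $\hat\gamma=(\hat u,\hat v):P\to\Gamma$ with
\[
\hat v=q,\qquad|\hat\gamma-c|\le C^{j+1}e+\eta.
\]
If $j<k$, there is also a homotopy $H:P\times[0,1]\to\Gamma$ from $\gamma$ to $\hat\gamma$ with $|H(\cdot,s)-c|\le C^{j+1}e+\eta$ for all $s$.
\end{enumerate}
Let $(A_j')$ be the same statement with $\hat v=q$ weakened to $\kappa\norm{\hat v-q}\le\eta$. Statement $(A_{-1})$ concerns $P=\emptyset$ and holds with $\delta_{-1}=a$.

\step{STEP 1. $(A_{j-1})$ implies $(A_j')$ for $0\le j\le k$.}
Put $M:=C^j$ and $\delta':=\min\{a,\delta_{j-1}\}/(5M)$. Take a datum of size $\delta'$ with $\dim P\le j$ and a tolerance $\eta$. We may assume $\eta\le\delta'$. Let $\theta:=\eta/(18CM)$. Triangulate $P$ so finely that, for $t,t'$ in a common simplex,
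\[
|\gamma(t)-\gamma(t')|+|c(t)-c(t')|\le\theta(t),\qquad\theta(t')\le2\theta(t).
\]
Then also $|e(t)-e(t')|\le\theta(t)$. Apply $(A_{j-1})$ on the $(j-1)$-skeleton $P'$ with tolerance $\theta$. We get a homotopy $H:P'\times[0,1]\to\Gamma$ from $\gamma|_{P'}$ to a map $(u',q)$, with $|H(\cdot,s)-c|\le Me+\theta$. Set $\hat\gamma:=(u',q)$ on $P'$.

Fix a $j$-simplex $\sigma$. Let $c_\sigma=(x_\sigma,y_\sigma)$, $e_\sigma$, $\theta_\sigma$ be the values of $c,e,\theta$ at one point of $\sigma$, and put
\[
r:=M(e_\sigma+7\theta_\sigma)\le3M\delta'<a.
\]
For $t\in\partial\sigma$ and $s\in[0,1]$ we have
\begin{equation}\label{side1}
|H(t,s)-c_\sigma|\le M(e_\sigma+\theta_\sigma)+2\theta_\sigma+\theta_\sigma\le M(e_\sigma+4\theta_\sigma).
\end{equation}
The same bound holds for $|(u'(t),y_\sigma)-c_\sigma|$, which is at most $|H(t,1)-c_\sigma|$. So the datum $(\partial\sigma,(u',q),y_\sigma)$, whose target signal is constant, has size $r+\delta'\le\delta_{j-1}$. Moreover $\kappa\norm{q-y_\sigma}\le\theta_\sigma$ on $\sigma$. Apply $(A_{j-1})$ to this datum with tolerance $\theta_\sigma$. We get a homotopy $H^\sigma:\partial\sigma\times[1,2]\to\Gamma$ from $(u',q)$ to a map into $\Gamma_{y_\sigma}$, with
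\begin{equation}\label{side2}
|H^\sigma(t,s)-(u'(t),y_\sigma)|\le2M\theta_\sigma.
\end{equation}

The set $Q:=(\sigma\times\{0\})\cup(\partial\sigma\times[0,2])$ is a $j$-cell with boundary $\partial\sigma\times\{2\}$. The maps $\gamma$, $H$ and $H^\sigma$ combine into a continuous map $\phi$ on $Q$. By \eqref{side1}, \eqref{side2} and the bound $|\gamma-c_\sigma|\le e_\sigma+\theta_\sigma$ on $\sigma$, it takes values in $D_\kappa(c_\sigma,r)$. Let $E$ be the set provided by the hypothesis for $c_\sigma$ and $r$. Then $\phi(Q)\subset E$ and $\phi(\partial Q)\subset E_{y_\sigma}$.

By (F1) or (F2), $\phi$ extends over the top face $\sigma\times\{2\}$ with values in $E_{y_\sigma}$ there. The cells $Q$ and $\sigma\times\{2\}$ are complementary hemispheres of the boundary of the prism $\sigma\times[0,2]$. Hence, if $j<k$, the homotopy in (F1) extends $\phi$ further to a map of the whole prism into $E$.

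The set $Q':=(\partial\sigma\times[1,2])\cup(\sigma\times\{2\})$ is a $j$-cell with boundary $\partial\sigma\times\{1\}$. Choose a continuous $h:\sigma\to Q'$ with $h(t)=(t,1)$ on $\partial\sigma$. For $t\in\sigma$ define
\[
\hat\gamma(t):=\phi(h(t))\qquad\text{and, if $j<k$,}\qquad H(t,s):=\phi\big((1-s)(t,0)+s\,h(t)\big).
\]
These agree with the earlier definitions over $\partial\sigma$. Treating every $j$-simplex in this way gives continuous maps on $P$ and $P\times[0,1]$. For $t\in\sigma$ and $w\in E$,
\[
|w-c(t)|\le Cr+\theta_\sigma\le CM\big(e(t)+9\theta_\sigma\big)\le C^{j+1}e(t)+\eta(t),
\]
which gives the required bounds for $\hat\gamma$ and $H$. Finally, $h(t)\in Q'$ and \eqref{side2} give $\kappa\norm{\hat v(t)-y_\sigma}\le2M\theta_\sigma$. Therefore $\kappa\norm{\hat v(t)-q(t)}\le6M\theta(t)\le\eta(t)$.

\step{STEP 2. $(A_j')$ implies $(A_j)$.}
Put $N:=C^{j+1}$ and $\delta_j:=\delta'/(4N)$. Take a datum of size $\delta_j$ and a tolerance $\eta\le\delta_j$, and let $\eta_i:=2^{-i}\eta/(2N)$. Starting from $\gamma_0:=\gamma$, obtain $\gamma_{i+1}$ by applying $(A_j')$ to $(P,\gamma_i,q)$ with tolerance $\eta_{i+1}$. Let $c_i,e_i$ be the functions associated with this datum, and put $b_i:=Ne_i+\eta_{i+1}$. For $i\ge1$ we have $e_i\le\eta_i$, so
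\[
b_i\le2^{-i}\delta_j\quad(i\ge1),\qquad b_0+\dots+b_i\le Ne+\eta\le3N\delta_j.
\]
The maps $\gamma_{i+1}$ and $c_{i+1}$ stay within $b_i$ of $c_i$. So does the homotopy from $\gamma_i$ to $\gamma_{i+1}$ when $j<k$. Hence they all stay within $Ne+\eta$ of $c$, and within $\delta'$ of $\bar w$. In particular the recursion never stops.

The maps $c_i$ and $\gamma_i$, and the homotopies, converge uniformly to one map $\hat\gamma=(\hat u,q)$. Its values lie in the closed set $\Gamma$. If $j<k$, run the $i$-th homotopy on $[1-2^{-i},1-2^{-i-1}]$ and put $H(\cdot,1):=\hat\gamma$. This proves $(A_j)$.

\step{STEP 3. Removal of the tolerance.}
Choose $\delta>0$ such that $|w-\bar w|\le\delta_k$ on $\B_\delta(\bar w)$. Let $(u,v)$ and $q$ be as in the definition of $L_k$, with $J=T$. Apply $(A_k)$ on the polyhedron $P:=\{t\in T\mid v(t)\ne q(t)\}$, with tolerance $(\kappa'-C^{k+1}\kappa)\norm{q-v}$. We obtain $\norm{\hat u-u}\le\kappa'\norm{q-v}$ on $P$. By this estimate, the function equal to $\hat u$ on $P$ and to $u$ elsewhere is continuous on $T$. It is the required $\tilde u$.
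\end{proof}

\begin{thm}[\textbf{Exact Local Lifting Constant}]\label{lift}
At every $\bar w\in\Gamma$,
\[
\reg_k(\Phi;\bar x|\bar y)=\inf\{\kappa>0\mid\Phi\text{ has property }L_k(\kappa)\text{ at }\bar w\}.
\]
\end{thm}

\begin{proof}
Lemma \ref{deform} with $C=1$ gives the inequality $\ge$. Conversely, assume $L_k(\kappa)$ with radius $\delta$. Take $a$ so small that all the balls $D:=D_\kappa(c,r)$ in \eqref{regk}, and their centres $c=(x,y)$, lie in $\B_\delta(\bar w)$. Let $\phi=(u,v):\Delta^j\to D$ be continuous, with $v=y$ on $\partial\Delta^j$.

If $j<k$, apply $L_k(\kappa)$ on the cell $\Delta^j\times[0,1]$ to the pair $(t,s)\mapsto\phi(t)$ and the signal $q(t,s):=v(t)+s(y-v(t))$. The resulting $\tilde u$ satisfies $\norm{\tilde u(t,s)-u(t)}\le\kappa s\norm{y-v(t)}$. Hence
\begin{equation}\label{inball}
\norm{\tilde u(t,s)-x}+\kappa\norm{q(t,s)-y}\le\norm{u(t)-x}+\kappa\norm{v(t)-y}<r.
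\end{equation}
So $(\tilde u,q)$ is a homotopy in $D$. It starts at $\phi$, is stationary on $\partial\Delta^j$, and ends in $D_y$. This is (F1).

If $j=k$, apply $L_k(\kappa)$ on $\Delta^k$ to $\phi$ and the constant signal $y$. The same computation with $s=1$ gives (F2).
\end{proof}

\begin{rem}\label{usc}
Property $L_k(\kappa)$ passes to nearby points of $\Gamma$. So $\reg_k$ is upper semicontinuous on $\Gamma$. Moreover, $L_{k+1}(\kappa)$ implies $L_k(\kappa)$, and $L_1(\kappa)$ applied to constant functions gives the Aubin property of $\Phi^{-1}$. Therefore
\[
\reg\le\reg_1\le\reg_2\le\cdots.
\]
\end{rem}

\subsection{Computation of the Modulus}\label{compute}
We first list three situations in which the new modulus equals the classical one. The argument for (b) is the use of Michael's convex-valued theorem made in \cite{Don}, and the polygonal construction in (c) is classical \cite{Her}.

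\begin{prop}[\textbf{Equality with the Regularity Modulus}]\label{equal}
We have $\reg_k(\Phi;\bar x|\bar y)=\reg(\Phi;\bar x|\bar y)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\Phi$ is SMR at $\bar x$ for $\bar y$;
\item[(b)] for some ball $U$ centred at $\bar x$, the sets $\Phi^{-1}(y)\cap U$ are convex for $y$ near $\bar y$;
\item[(c)] $k=1$, $\dim X<\infty$, and $\Phi^{-1}(y)\cap\operatorname{int}\B_r(x)$ is empty or path connected for all $(x,y)$ near $\bar w$ and all small $r$.
\end{enumerate}
\end{prop}

\begin{proof}
By Remark \ref{usc}, it suffices to show $\reg_k\le\kappa$ for each $\kappa>\reg(\Phi;\bar x|\bar y)$.

(a) The localization $s$ of $\Phi^{-1}$ is $\kappa$-Lipschitz near $\bar y$. For data near $\bar w$ we have $u=s\circ v$, so $\tilde u:=s\circ q$ satisfies \eqref{L}.

(b) For data near $\bar w$, consider on $\{v\ne q\}$ the map
\[
t\mapsto\operatorname{cl}\big(\Phi^{-1}(q(t))\cap\operatorname{int}\B_{\kappa\norm{q(t)-v(t)}}(u(t))\big).
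\]
Its values are closed and convex. By the Aubin property they are nonempty and the map is lower semicontinuous. Such a map from a metric space to a Banach space has a continuous selection \cite[Theorem 3.2$''$]{Mi1}. Extending the selection by $u$ gives \eqref{L}.

(c) We verify \eqref{regk}. Condition (F2) holds by assumption. For (F1), let $(u,v)$ belong to a small ball $D_\kappa((x,y),r)$ near $\bar w$. Divide the segment $[v,y]$ into $N$ equal parts. The Aubin property gives successive solutions at the division points, starting from $u$, with steps at most $\kappa\norm{y-v}/N$. The interpolating polygons on $[0,1]$ are $\kappa\norm{y-v}$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges to some $\xi$ as $N\to\infty$. The path $s\mapsto(\xi(s),v+s(y-v))$ lies in $\Gamma$ and joins $(u,v)$ to $\Gamma_y$. It stays in the ball by the computation in \eqref{inball}.
\end{proof}

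The next lemma is the Lyusternik--Graves iteration, carried out pointwise in $t$.

\begin{lem}[\textbf{Lipschitz Perturbations}]\label{LG}
Let $\Phi$ have property $L_k(\kappa)$ at $\bar w$ with radius $\delta$. Let $0\le\mu<1/\kappa$, and put
\[
\lambda:=\frac{\kappa}{1-\kappa\mu},\qquad\delta':=\frac{\delta}{(2+\mu)(1+2\lambda)}.
\]
Let $J$ be a box and let $g:J\times\B_\delta(\bar x)\to Y$ be continuous and $\mu$-Lipschitz in $x$, with $\norm{g(\cdot,\bar x)}\le\delta'$. Let $(u,v):J\to\B_{\delta'}(\bar w)$ and $q:J\to\B_{\delta'}(\bar y)$ be continuous, with $v\in g(\cdot,u)+\Phi(u)$. Then there is a continuous $\tilde u$ with $q\in g(\cdot,\tilde u)+\Phi(\tilde u)$ and $\norm{\tilde u-u}\le\lambda\norm{q-v}$.
\end{lem}

\begin{proof}
Start from the solution pair $(u_0,v_0):=(u,v-g(\cdot,u))$. Put $v_{i+1}:=q-g(\cdot,u_i)$, and obtain $u_{i+1}$ by applying \eqref{L} to $(u_i,v_i)$ and the signal $v_{i+1}$. By induction,
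\[
\norm{u_{i+1}-u_i}\le\kappa(\kappa\mu)^i\norm{q-v},\qquad
\norm{u_i-\bar x}\le(1+2\lambda)\delta'\le\delta,
\]
and $\norm{v_i-\bar y}\le2\delta'+\mu(1+2\lambda)\delta'\le\delta$. So the iteration is well defined, and we take $\tilde u:=\lim u_i$.
\end{proof}

If $f$ is continuously differentiable, it differs from its linearization at $\bar x$ by a function whose Lipschitz constant near $\bar x$ is arbitrarily small. By Lemma \ref{LG} and Theorem \ref{lift}, \emph{linearizing $f$ does not change $\reg_k(\Phi;\bar x|\bar y)$}.

\begin{prop}[\textbf{Polyhedral Criterion}]\label{poly}
Let $X=\R^n$ and $Y=\R^m$. Assume that $f$ is continuously differentiable and that $\gph F$ is a finite union of convex polyhedral sets. Let $\Theta$ be the tangent cone to $\gph F$ at $(\bar x,\bar y-f(\bar x))$, and put
\[
\Gamma_0:=\{(x,y)\mid(x,y-\nabla f(\bar x)x)\in\Theta\}.
\]
Let $\mathcal K$ be the finite family of tangent cones to $\Gamma_0$ at its points. Then $\reg_k(\Phi;\bar x|\bar y)<\infty$ if and only if $K_y$ is $(k-1)$-connected for all $K\in\mathcal K$ and $y\in\R^m$.
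\end{prop}

\begin{proof}
Near each of its points, a finite union of convex polyhedral sets coincides with a translate of its tangent cone. After linearizing $f$, we may therefore assume $\Gamma=\Gamma_0$ and $\bar w=0$.

\step{STEP 1. Necessity.}
Each $K\in\mathcal K$ is the tangent cone at points of $\Gamma_0$ arbitrarily close to $0$. By Remark \ref{usc}, the map with graph $K$ has finite $\reg_k$ at the origin. By homogeneity it satisfies \eqref{regk}, for some $\kappa$, with all $c$ and $r$. Take $c=(0,y)$ and $r>\kappa\norm y$. The corresponding ball of $K$ is star-shaped about $0$, hence contractible. So its slice $\{(x,y)\in K_y\mid\norm x<r\}$ is $(k-1)$-connected. Letting $r\to\infty$ shows that $K_y$ is $(k-1)$-connected.

\step{STEP 2. Truncation of the slices.}
From now on assume that all the sets $K_y$ are $(k-1)$-connected. Write each $K\in\mathcal K$ as a finite union of convex polyhedral cones. Hoffman's theorem \cite{Hof} bounds the distance to the solution set of a consistent system of linear inequalities by a multiple of the residual, with a constant depending only on the matrix. It gives $\nu\ge1$ such that every nonempty slice at $y$ of an intersection of these cones contains a point with $\norm x\le\nu\norm y$.

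A finite union of closed convex sets in Euclidean space is homotopy equivalent to its nerve \cite{BKRR}. Truncating $K_y$ at a radius $s\ge\nu\norm y$ does not change the nerve. Hence
\begin{equation}\label{trunc}
\{(x,y)\in K_y\mid\norm x\le s\}\ \text{ is $(k-1)$-connected whenever }s\ge\nu\norm y.
\end{equation}

\step{STEP 3. Choice of a conical scale.}
We verify the hypothesis of Lemma \ref{deform} with $\kappa=1$, measuring distances with $|\cdot|_1$. Write $\Gamma_0$ as a finite union of convex cones, each defined by some of the inequalities $\ell_i\le0$, where $\ell_1,\dots,\ell_N$ are linear forms of norm one. There is $L\ge1$ such that
\[
d\Big(c,\bigcap_{i\in I}\ker\ell_i\Big)\le L\max_{i\in I}|\ell_i(c)|
\]
for all $c$ and all nonempty index sets $I$. Put $M:=\nu+1$ and $\Lambda:=(M+1)L$.

Fix $c=(x,y)$ and $r>0$. If $D_1(c,r)=\emptyset$, take $E=\emptyset$. Otherwise, choose $j\in\{0,\dots,N\}$ such that $(\Lambda^jr,\Lambda^{j+1}r]$ contains none of the $N$ numbers $|\ell_i(c)|$. Let $I:=\{i\mid|\ell_i(c)|\le\Lambda^jr\}$ and $R:=L\Lambda^jr$. There is $w'=(x',y')$ with $|w'-c|_1\le R$ and $\ell_i(w')=0$ for $i\in I$. For $i\notin I$ we have $|\ell_i(w')|>\Lambda^{j+1}r-R=MR$. Define
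\[
E:=\{w\in\Gamma_0\mid|w-w'|_1\le MR\}.
\]
Since $M\ge2$, we have $D_1(c,r)\subset E\subset D_1(c,Cr)$ with $C:=(M+2)L\Lambda^N$.

Each $\ell_i$ either vanishes at $w'$ or has a constant nonzero sign on the ball $\{|w-w'|_1\le MR\}$. As $E\ne\emptyset$, it follows that $w'\in\Gamma_0$, and that $\Gamma_0$ coincides in this ball with $w'+K$ for some $K\in\mathcal K$. Thus $E$ is star-shaped. Its slice $E_y$ is a translate of $K_{y-y'}$ truncated at the radius
\[
MR-\norm{y-y'}\ge\nu R\ge\nu\norm{y-y'}.
\]
By \eqref{trunc}, $E_y$ is $(k-1)$-connected, so $E_y\subset E$ is $k$-faithful. Lemma \ref{deform} and Theorem \ref{lift} complete the proof.
\end{proof}

The nerve of $K_y$ depends only on which of finitely many polyhedral cones contain $y$, so the criterion involves finitely many checks. For $k=1$ it asks that every linearized static problem have a nonempty connected solution set.

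\subsection{Perturbations of the Input Signal}\label{perturb}
One more lemma is needed to treat the Aubin property of $\cS$. It turns an estimate in the supremum norm into a pointwise one with no loss in the constant. The variable stopping time in its proof is borrowed from Hurewicz's treatment of regular fibrations \cite{Hur}.

\begin{lem}[\textbf{From Uniform to Pointwise Estimates}]\label{self}
Let $\Gamma$ be $\mathrm{ULC}^{k-1}$ around $\bar w$, and let $\kappa,\delta>0$. Suppose that for every solution pair $(u,v):T\to\Gamma\cap\B_\delta(\bar w)$ and every continuous $q:T\to\B_\delta(\bar y)$ there is $\tilde u\in\cS(q)$ with $\norm{\tilde u-u}_\infty\le\kappa\norm{q-v}_\infty$. Then $\reg_k(\Phi;\bar x|\bar y)\le\kappa$.
\end{lem}

\begin{proof}
Let $b$ be as in the definition of $\mathrm{ULC}^{k-1}$.

\step{STEP 1. Pushing a map into the graph.}
We claim that for each $\eta\in(0,b/2]$ there is $\beta>0$ with the following property. Let $g:T\to X\times Y$ be continuous with $d(g,\Gamma\cap\B_b(\bar w))<\beta$, and suppose that $g$ maps a neighborhood of a compact set $A\subset T$ into $\Gamma$. Then there is a continuous $\hat g:T\to\Gamma$ with $\hat g=g$ on $A$ and $\norm{\hat g-g}\le\eta$.

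Put $\beta_k:=\eta/2$. For $j=k,\dots,1$ choose $0<\beta_{j-1}\le\beta_j/3$ such that maps $\partial\Delta^j\to\Gamma\cap\B_{2b}(\bar w)$ of diameter at most $3\beta_{j-1}$ extend in $\Gamma$ with diameter at most $\beta_j$. Let $\beta:=\beta_0$. Triangulate $T$ so that $g$ has oscillation at most $\beta$ on each simplex and maps the closed simplices meeting $A$ into $\Gamma$. Keep $g$ on these simplices. Send every other vertex $t$ to a point of $\Gamma$ within $\beta$ of $g(t)$. Then extend over the remaining $j$-simplices, for $j=1,\dots,k$, with images of diameter at most $\beta_j$. At every stage the map is within $\beta_k+2\beta\le\eta$ of $g$. Hence it stays in $\B_{2b}(\bar w)$, and the next extension is possible.

\step{STEP 2. Approximate solutions.}
Put $\delta':=\min\{\delta,b\}/(1+2\kappa)$. Let $(u,v)$ be a solution pair on $T$ with values in $\B_{\delta'}(\bar w)$, let $q:T\to\B_{\delta'}(\bar y)$ be continuous, and let $\epsilon\in(0,1)$. We construct a solution pair $(\hat u,\hat v)$ with
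\begin{equation}\label{approx}
\norm{\hat v-q}\le\epsilon,\qquad\norm{\hat u-u}+\kappa\norm{\hat v-q}\le(1+\epsilon)\kappa\norm{v-q}.
\end{equation}
Write $e:=\norm{v-q}\le2\delta'$ and $\lambda:=\epsilon/2$. Choose $0<\eta\le\min\{b/2,\epsilon/4\}$ with $(1+2\kappa)\eta\le\epsilon\kappa\lambda/2$, and take $\beta$ from Step 1. Choose $N$ so large that $h:=2\delta'/N$ satisfies $h\le\eta$ and $(1+\kappa)h<\beta$.

For $0\le i\le N$, let $q_i(t)$ be the point of the segment $[v(t),q(t)]$ at distance $\min\{ih,e(t)\}$ from $v(t)$. These functions are continuous, and $\norm{q_{i+1}-q_i}_\infty\le h$. Starting from $u_0:=u$, the hypothesis gives $u_i\in\cS(q_i)$ with $\norm{u_{i+1}-u_i}_\infty\le\kappa h$. By the choice of $\delta'$, all the pairs $(u_i,q_i)$ stay within $\min\{\delta,b\}$ of $\bar w$.

Let $G(t,\cdot)$ be the piecewise affine function on $[0,2\delta']$ with nodes $G(t,ih)=(u_i(t),q_i(t))$. Put
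\[
s(t):=\max\{e(t)-\lambda,0\},\qquad g(t)=(g_1(t),g_2(t)):=G(t,s(t)).
\]
Then $g$ is continuous, $d(g,\Gamma\cap\B_b(\bar w))<\beta$, and $g=(u,v)$ on $\{e<\lambda\}$. Also $\norm{g_1-u}\le\kappa s$ and $\norm{g_2-q}\le e-s+h$. Step 1 with $A:=\{e\le\lambda/2\}$ gives a solution pair $(\hat u,\hat v)$, equal to $(u,v)$ on $A$, such that
\[
\norm{\hat u-u}\le\kappa s+\eta,\qquad\norm{\hat v-q}\le e-s+2\eta\le\epsilon.
\]
The second inequality in \eqref{approx} is trivial on $A$. Outside $A$, its left-hand side is at most $\kappa e+(1+2\kappa)\eta\le(1+\epsilon)\kappa e$.

\step{STEP 3. Iteration.}
Let $\kappa<\kappa'\le2\kappa$, and choose $\epsilon_i\in(0,1)$ with $\prod_{i\ge1}(1+\epsilon_i)\le\kappa'/\kappa$. Take $(u,v)$ and $q$ as in the definition of $L_k$, with $J=T$ and radius $\delta'/(5+4\kappa)$. Starting from $(u,v)$, apply Step 2 repeatedly with $\epsilon_1,\epsilon_2,\dots$, obtaining pairs $(u^i,v^i)$. By \eqref{approx} and induction,
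\[
\norm{u^i-u}+\kappa\norm{v^i-q}\le\kappa\norm{v-q}\prod_{l\le i}(1+\epsilon_l)\le\kappa'\norm{v-q}.
\]
This keeps the pairs in $\B_{\delta'}(\bar w)$. Moreover $\norm{v^i-q}\le\epsilon_i$ and $\norm{u^{i+1}-u^i}\le2\kappa\epsilon_i$. So $u^i$ converges uniformly to some $\tilde u\in\cS(q)$ with $\norm{\tilde u-u}\le\kappa'\norm{v-q}$. Thus $L_k(\kappa')$ holds, and Theorem \ref{lift} applies.
\end{proof}

We can now prove the main result. Parts (a) and (b) assume nothing about $\Gamma$ except that it is closed.

\begin{thm}[\textbf{Exact Condition for the Stability of a Continuous Trajectory}]\label{main}
Let $p\in C(T,Y)$ and $z\in\cS(p)$, and put
\[
\rho(t):=\reg_k(f+F;z(t)|p(t))\in[0,\infty].
\]
Let $\kappa:T\to(0,\infty)$ be continuous.
\begin{enumerate}
\item[(a)] If $\kappa(t)>\rho(t)$ for all $t$, then $(z,p)$ is stable with gain $\kappa(\cdot)$. In particular, every continuous $\tilde p$ sufficiently close to $p$ has a continuous solution trajectory $\tilde z$ with
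\begin{equation}\label{est}
\norm{\tilde z(t)-z(t)}\le\kappa(t)\,\norm{\tilde p(t)-p(t)}\qquad\text{for all }t\in T.
\end{equation}
\item[(b)] If $(z,p)$ is stable with gain $\kappa(\cdot)$, then $\kappa(t)\ge\rho(t)$ for all $t$. Consequently, $(z,p)$ is stable with some gain if and only if $\rho(t)<\infty$ for every $t$.
\item[(c)] If $\Gamma$ is $\mathrm{ULC}^{k-1}$ around each point $(z(t),p(t))$, then, in $[0,\infty]$,
\[
\lip(\cS;p|z)=\max_{t\in T}\rho(t).
\]
The inequality $\le$ holds without this assumption.
\end{enumerate}
\end{thm}

\begin{proof}
By Remark \ref{usc}, $\rho$ is upper semicontinuous, so it attains its maximum. Write $w(t):=(z(t),p(t))$.

\step{STEP 1. Proof of (a).}
For $\tau\in T$ choose $\kappa_\tau\in(\rho(\tau),\kappa(\tau))$. By Theorem \ref{lift}, $L_k(\kappa_\tau)$ holds at $w(\tau)$ with some radius $\delta_\tau$. Choose a box $J_\tau\subset T$ which is a neighborhood of $\tau$ in $T$, and on which $\kappa(\cdot)>\kappa_\tau$ and $\norm{w(\cdot)-w(\tau)}\le\delta_\tau/2$. The interiors, relative to $T$, of finitely many boxes $J_{\tau_1},\dots,J_{\tau_N}$ cover $T$. Let $\psi_1,\dots,\psi_N$ be a continuous partition of unity with supports in these interiors. Choose $\delta>0$ with
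\[
\delta\,(1+2\max\kappa)\le\tfrac12\min_i\delta_{\tau_i}.
\]
Let $J$, $(u,v)$ and $q$ be as in the definition of stability. Put $v_0:=v$ and
\[
v_i:=v+(\psi_1+\dots+\psi_i)(q-v).
\]
Then $\norm{v_i-p}\le\delta$ and $v_N=q$. Starting from $u_0:=u$, we construct solution pairs $(u_i,v_i)$ on $J$ with
\begin{equation}\label{glue}
\norm{u_i(t)-u_{i-1}(t)}\le\kappa(t)\,\psi_i(t)\,\norm{q(t)-v(t)}.
\end{equation}
If this has been done up to $i-1$, then $\norm{u_{i-1}-z}\le\delta(1+2\max\kappa)$. So $L_k(\kappa_{\tau_i})$ applies on the box $J\cap J_{\tau_i}$, when it is nonempty, to $(u_{i-1},v_{i-1})$ and $v_i$. This defines $u_i$ there. Put $u_i:=u_{i-1}$ on the rest of $J$. Then \eqref{glue} holds. It shows that $u_i=u_{i-1}$ outside the support of $\psi_i$, so $u_i$ is continuous. Summing \eqref{glue} over $i$ gives the required estimate for $\tilde u:=u_N$.

\step{STEP 2. Proof of (b).}
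Let $\delta$ be as in the definition of stability. Fix $\tau\in T$ and $\kappa'>\kappa(\tau)$. Choose a nondegenerate box $J\subset T$ on which $\kappa(\cdot)<\kappa'$ and $\norm{w(\cdot)-w(\tau)}\le\delta/2$. Stability on $J$ gives $L_k(\kappa')$ at $w(\tau)$ with radius $\delta/2$. By Theorem \ref{lift}, $\rho(\tau)\le\kappa'$. Hence $\rho\le\kappa$. Conversely, if $\rho$ is finite everywhere, then (a) applies to every constant gain greater than $\max\rho$.

\step{STEP 3. Proof of (c).}
Part (a), with a constant gain and $J=T$, gives the inequality $\le$. For the converse, let $\lambda>\lip(\cS;p|z)$. There is $\delta>0$ such that, for every solution pair $(u^*,v^*)$ on $T$ within $\delta$ of $(z,p)$ and every continuous $q^*$ within $\delta$ of $p$,
\begin{equation}\label{aubin}
\text{some }\tilde u\in\cS(q^*)\text{ satisfies }\norm{\tilde u-u^*}_\infty\le\lambda\norm{q^*-v^*}_\infty.
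\end{equation}
Fix $\tau\in T$ and put $\bar w:=w(\tau)$. Choose $0<\delta_1\le\delta/4$ such that any two points of $\Gamma\cap\B_{\delta_1}(\bar w)$ are joined by a path in $W:=\Gamma\cap\B_{\delta/4}(\bar w)$. Let $J\subset T$ be a nondegenerate box with $w(J)\subset\B_{\delta_1}(\bar w)$, and let $J'$ be the concentric box of half the size.

Take a solution pair $(u,v):J'\to\Gamma\cap\B_{\delta_1}(\bar w)$ and a continuous $q:J'\to\B_{\delta_1}(\bar y)$. The maps $(u,v)|_{\partial J'}$ and $w|_{\partial J}$ extend over their boxes, so each is homotopic to a constant in $\Gamma\cap\B_{\delta_1}(\bar w)$. The two constants are joined in $W$. The resulting homotopy fills the shell between $\partial J'$ and $\partial J$. Thus $(u,v)$ extends to a solution pair $(u^*,v^*)$ on $T$ which maps $J$ into $W$ and equals $w$ outside $J$. This pair is within $\delta/2$ of $(z,p)$.

Let $\pi:T\to J'$ be a retraction, and put $q^*:=v^*+(q-v)\circ\pi$. Then $q^*=q$ on $J'$ and $\norm{q^*-v^*}_\infty=\norm{q-v}_\infty\le\delta/2$. Apply \eqref{aubin} and restrict the result to $J'$. After identifying $J'$ with $T$, this verifies the hypothesis of Lemma \ref{self} with constants $\lambda,\delta_1$. Hence $\rho(\tau)\le\lambda$.
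\end{proof}

The size of the admissible perturbations can be read from the static moduli as well.

\begin{cor}[\textbf{Admissible Perturbations}]\label{large}
Let $z\in\cS(p)$ and let $\kappa,\epsilon>0$ be constants. Assume that $\reg_k(\Phi;x|y)<\kappa$ at every $(x,y)\in\Gamma$ such that, for some $t\in T$,
\[
\norm{x-z(t)}\le\kappa\epsilon\quad\text{and}\quad\norm{y-p(t)}\le\epsilon.
\]
Then every continuous $\tilde p$ with $\norm{\tilde p-p}_\infty\le\epsilon$ has a trajectory $\tilde z\in\cS(\tilde p)$ satisfying \eqref{est} with the constant gain $\kappa$.
\end{cor}

\begin{proof}
Put $p_s:=p+s(\tilde p-p)$. Order the pairs $(s,u)$ with $s\in[0,1]$ and $u\in\cS(p_s)$ by
\[
(s,u)\preceq(s',u')\iff s\le s'\ \text{ and }\ \norm{u'-u}\le\kappa(s'-s)\norm{\tilde p-p}\text{ on }T.
\]
Every nonempty chain is a Cauchy net, and its limit is an upper bound. By Zorn's lemma there is a maximal $(s,u)\succeq(0,z)$. By assumption, Theorem \ref{main}(a) applies to $(u,p_s)$ with gain $\kappa$. If $s<1$, it produces a strictly larger pair. Hence $s=1$, and we take $\tilde z:=u$.
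\end{proof}

\begin{rem}
\textbf{(a)} Under the hypotheses of \cite[Theorem 4.11]{MPU}, Proposition \ref{equal}(a) gives $\rho(t)<\infty$ for all $t$. Let $a,b,\kappa_0$ be the uniform constants of that theorem, normalized as in its proof so that $\kappa_0b\le a$. Corollary \ref{large} then applies to every $\epsilon<b$ and every $\kappa$ slightly greater than $\kappa_0$. This implies the bound $4a\epsilon/b$ for $\epsilon<b/4$.

\textbf{(b)} Theorem \ref{main}(a) extends to the time-dependent setting of \cite{CPR,Rou}. Let $f:T\times X\to Y$ be continuous. Suppose that for each $\tau$ and each $\mu>0$ there is a neighborhood of $z(\tau)$ on which $f(t,\cdot)-f(\tau,\cdot)$ is $\mu$-Lipschitz for all $t$ near $\tau$. Then part (a) holds for $p(t)\in f(t,x)+F(x)$, with $\rho(t):=\reg_k(f(t,\cdot)+F;z(t)|p(t))$. Indeed, Lemma \ref{LG} with $g(t,x)=f(t,x)-f(\tau,x)$ and small $\mu$ gives the local estimate with constant $\kappa_\tau$ on all boxes near $\tau$. Step 1 uses nothing else.

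\textbf{(c)} The necessity statements concern estimates valid for all trajectories near $z$, as strong regularity provides. Estimate \eqref{est} for the single trajectory $z$ is a weaker property, which we do not characterize. For example, it holds for $\Phi(x)=\{x,-x\}$ whenever $z=p$.

\textbf{(d)} The connectedness assumption in Theorem \ref{main}(c) cannot be dropped. Let $\Gamma$ be the diagonal of $\R^2$ together with the points $(1/j,0)$, $j\ge1$, and let $z(t)=p(t)=t-\frac12$. All nearby solution pairs on $[0,1]$ lie in the diagonal, so $\lip(\cS;p|z)=1$. Yet $\Phi$ is not metrically regular at $0$ for $0$.
\end{rem}

We now return to circuits. Their graphs have the same dimension as the space of signals, and this forces uniqueness. We denote Hausdorff measure by $\cH^d$.

\begin{thm}[\textbf{Necessity of Strong Regularity for Thin Graphs}]\label{circuits}
Let $k=1$, $X=\R^n$, $Y=\R^m$ and $z\in\cS(p)$. Assume that
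\begin{enumerate}
\item[(i)] $\Gamma$ is locally connected;
\item[(ii)] $\cH^{m+1}(\Gamma)=0$.
\end{enumerate}
Then $\cS$ has the Aubin property at $p$ for $z$ if and only if $\Phi$ is SMR at $z(t)$ for $p(t)$ for every $t$. In that case $\lip(\cS;p|z)=\max_t\reg(\Phi;z(t)|p(t))$.
\end{thm}

\begin{proof}
By Theorem \ref{main}(c) and Proposition \ref{equal}(a), it suffices to show that $\reg_1(\Phi;\bar x|\bar y)<\infty$ implies SMR. Let $L_1(\kappa)$ hold at $\bar w$ with radius $\delta$. Then $\Phi$ is metrically regular at each point of $\Gamma$ in the interior of $\B_\delta(\bar w)$. By (i), there is an open neighborhood $U\times V\subset\B_\delta(\bar w)$ of $\bar w$ such that any two points of $\Gamma\cap(U\times V)$ are joined by a path in $\Gamma\cap\B_\delta(\bar w)$.

Let $O$ be the set of $y\in V$ for which $\Phi^{-1}(y)\cap U$ has at least two points. By metric regularity, $O$ is open. For $y\in O$, join two such points of $\Gamma_y$ by a path as above. Apply $L_1(\kappa)$ to this path and the constant signal $y$. The result is a path in $\Gamma_y$ with the same distinct endpoints. Hence $\cH^1(\Gamma_y)>0$ for all $y\in O$.

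On the other hand, Eilenberg's inequality \cite[Theorem 7.7]{Mat}, applied to the projection $\Gamma\to\R^m$, gives
\[
\int^*_{\R^m}\cH^1(\Gamma_y)\,dy\le\mathrm{const}\cdot\cH^{m+1}(\Gamma)=0.
\]
So $O$ is an open null set, and is therefore empty. Together with metric regularity, this is SMR.
\end{proof}

Assumptions (i) and (ii) hold when $m=n$, $f$ is locally Lipschitz, and $F(x)=F_1(x_1)\times\dots\times F_n(x_n)$, where each $\gph F_i$ is a locally finite union of compact rectifiable arcs. Indeed, $\gph F$ is then locally connected and is covered by countably many Lipschitz images of $[0,1]^n$. The locally bi-Lipschitz homeomorphism $(x,y)\mapsto(x,y+f(x))$ carries it onto $\Gamma$. This covers the diode, Zener diode and DIAC characteristics considered in \cite{MPU}.

We end with three examples. In all of them $f=0$ and the norms on $X$ and $Y$ are Euclidean.

\begin{eg}[\textbf{Stability without a continuous inverse branch}]\label{hopf}
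Identify $\R^4$ with $\mathbb C^2$. Define $h:\R^4\to\R^3$ by $h(0):=0$ and
\[
h(x_1,x_2):=\big(2x_1\bar x_2,\ |x_1|^2-|x_2|^2\big)/\norm x.
\]
This is the cone over the Hopf map. It is onto, $\norm{h(x)}=\norm x$, and the fibre through $x$ is $\{e^{i\vartheta}x\mid\vartheta\in\R\}$. Let $F(x):=\{h(x)\}\times\R\subset\R^4$.

For the Hermitian product write $|\langle x,x'\rangle|=\norm x\norm{x'}\cos\alpha$ with $\alpha\in[0,\pi/2]$. Direct computation gives $h(x)\cdot h(x')=\norm x\norm{x'}\cos2\alpha$. Therefore
\[
d\big(x,h^{-1}(h(x'))\big)^2=\norm x^2+\norm{x'}^2-2\norm x\norm{x'}\cos\alpha\le\norm{h(x)-h(x')}^2.
\]
So $\reg\le1$ everywhere. A round circle meets an open ball in an empty or path connected set, so $\reg_1\le1$ by Proposition \ref{equal}(c). By Corollary \ref{large}, estimate \eqref{est} holds on $[0,1]$ for \emph{every} continuous trajectory, \emph{every} continuous $\tilde p$, and every constant $\kappa>1$.

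Nevertheless, $F$ is nowhere SMR, and $F^{-1}$ has no continuous selection near $0$. Such a selection would factor the identity of a small $2$-sphere through a $3$-sphere, making it null-homotopic. The graph of $F$ is a $5$-dimensional Lipschitz manifold. Thus the exponent in Theorem \ref{circuits}(ii) cannot be increased.
\end{eg}

\begin{eg}[\textbf{The classical modulus does not control the gain}]\label{gap}
On $\R^2$ let $F(x):=(-\infty,\,|x_1|+\omega(|x_2|)]$, where $\omega(s)=\alpha s$ with $\alpha>0$, or $\omega(s)=s^2$. Increasing $|x_1|$ shows that $\reg(F;0|0)\le1$.

Suppose that $L_1(\kappa)$ holds at the origin. Take $u(t)=(\epsilon(2t-1),0)$ with $\epsilon>0$ small, $v\equiv0$, and $q\equiv y$ with $0<\kappa y<\epsilon$. The first component of $\tilde u$ changes sign, so it vanishes at some $t$. There $y\le\omega(|\tilde u_2(t)|)\le\omega(\kappa y)$.

For $\omega(s)=\alpha s$ this gives $\reg_1(F;0|0)\ge1/\alpha$, which can be arbitrarily large. The modulus is finite by Proposition \ref{poly}, since every directional derivative of $|x_1|+\alpha|x_2|$ has nonempty connected superlevel sets.

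For $\omega(s)=s^2$, letting $y\downarrow0$ gives $\reg_1(F;0|0)=\infty$. Yet the solution sets are equi-locally connected at the origin. Indeed, two solutions for the same $y$, of norm at most $r\le\frac12$, are joined within $F^{-1}(y)$ by radial segments and an arc of the circle of radius $\sqrt{2r}$.
\end{eg}

\begin{eg}[\textbf{Dependence on the number of parameters}]
On $\R^{2d}$ let $F(x):=\sum_{i=1}^d(|x_i|-|x_{d+i}|)$. At a nonzero point, the directional derivative of $F$ is linear, with nonzero coefficient, in at least one variable. So its level sets are homeomorphic to $\R^{2d-1}$. At the origin the directional derivative is $F$ itself. Its zero level is a cone, and its other levels are homeomorphic to $S^{d-1}\times\R^d$. By Proposition \ref{poly},
\[
\reg_k(F;0|0)<\infty\iff k<d,
\]
and all the moduli are finite at the other points of the graph. Hence every trajectory depending on fewer than $d$ parameters is stable, while no $d$-parameter trajectory passing through the origin is. In particular, each inequality in Remark \ref{usc} can be strict.
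\end{eg}

\end{document}
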